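# Sharp Privacy Amplification for Truncated CDP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bun, Dwork, Rothblum and Steinke showed that subsampling at rate $s$ turns $(\rho,\omega)$-tCDP into $(13s^2\rho,\ \log(1/s)/4\rho)$-tCDP in a restricted range of parameters. We prove the asymptotically optimal form of this theorem. At every sampling rate and every integer order up to $\omega$, a subsampled tCDP mechanism is at least as private as a subsampled Gaussian with parameter $(1+O(\sqrt\rho+1/\omega))\rho$. As a consequence, the constants $13$ and $1/4$ can be replaced simultaneously by $1+o(1)$ and $1-o(1)$, and both are best possible. The optimal leading constant also holds for adaptive analyses of disjoint samples, up to a full pass over shuffled data.

## KEYWORDS

differential privacy, Rényi divergence, subsampling, shuffling

## 1 INTRODUCTION

Private algorithms are built from small steps, and two rules govern their cost: privacy losses add under composition, and they shrink when a step sees only a secret random sample. Truncated concentrated differential privacy was introduced in [4] to support both rules.

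**Definition 1** ([4]). *A mechanism $M:\mathcal X^n\to\mathcal Y$ is $(\rho,\omega)$-tCDP if $\mathrm D_\alpha(M(x)\|M(x'))\le\rho\alpha$ whenever $1<\alpha<\omega$ and $x,x'$ differ in one entry.*

Let $M_s$ run $M$ on $n$ out of $N$ records, drawn uniformly without replacement and listed in random order. Throughout,
$$s=n/N,\qquad L=\log(1/s),\qquad \varepsilon=\sqrt\rho+1/\omega .$$
Theorem 11 of [4] shows that $M_s$ is $(13s^2\rho,\,L/4\rho)$-tCDP, under hypotheses that include $\rho,s\le0.1$ and $\omega\ge L/2\rho$. Three questions remain:

(1) What are the true constants? A factor lost in $\rho$ is paid at every step of a composition.

(2) What happens at other rates and orders, or when $\omega$ is much smaller than $L/\rho$?

(3) Must successive steps use independent samples?

**The Gaussian benchmark.** For an integer $k\ge2$, put
$$g(\rho,s,k)=\frac{\log\mathbb E\,e^{\rho J(J-1)}}{k(k-1)},\qquad J\sim\mathrm{Bin}(k,s).$$
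A count with noise $\mathcal N(0,1/2\rho)$ is $(\rho,\infty)$-tCDP. After subsampling, its order-$k$ divergence between a dataset with a single one and the zero dataset is exactly $k\,g(\rho,s,k)$ [4, Lemma 15]. No general upper bound can be smaller.

**Summary of Results.**

- **Comparison with the Gaussian.** Every tCDP mechanism meets this benchmark once $\rho$ is multiplied by $1+O(\varepsilon)$. The $\sqrt\rho$ term in $\varepsilon$ is necessary.
- **Optimal constants.** Subsampling gives $((1+o(1))s^2\rho,\ (1-o(1))\min\{\omega,L/\rho\})$-tCDP.
- **Disjoint samples.** Any $T$ adaptive steps on disjoint samples cost $(1+o(1))Ts^2\rho$.

**Organization.** Sections 1.1 and 1.2 state the theorems, and Section 1.3 discusses earlier work. Section 2 collects basic facts. Section 3 treats one sample and Section 4 treats many. Section 5 proves the lower bounds.

### 1.1 One Sample

**Theorem 2** (Gaussian Comparison). *Let $M$ be $(\rho,\omega)$-tCDP, with $\rho>0$ and $2\le\omega\le\infty$. For every rate $s\in(0,1]$ and all neighboring $x,x'$:*

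*(a) For every integer $2\le k\le\omega$,*
$$\mathrm D_k(M_s(x)\|M_s(x'))\le k\,g\big((1+17\varepsilon)\rho,\,s,\,k\big).$$

*(b) If $\varepsilon\le1/15$, then for every real $\alpha>1$ with $\lceil\alpha\rceil\le\omega$,*
$$\mathrm D_\alpha(M_s(x)\|M_s(x'))\le \alpha\,g\big((1+25\varepsilon)\rho,\,s,\,\lceil\alpha\rceil\big).$$

For a closed form, we use an error parameter $\eta$ satisfying
$$\varepsilon\le\eta\le\eta_0,\qquad s^\eta\le\eta, \tag{1}$$
where $\eta_0>0$ is a small absolute constant. All constants in $O(\cdot)$ are absolute.

**Theorem 3** (Sharp Amplification). *If $M$ is $(\rho,\omega)$-tCDP and (1) holds, then $M_s$ is*
$$\Big((1+O(\eta))\,s^2\rho,\ \ (1-27\eta)\min\{\omega,\,L/\rho\}\Big)\text{-tCDP}.$$

One may take $\eta=\varepsilon+(\log L)/L$. The error therefore vanishes as $\rho,s\to0$ and $\omega\to\infty$, at any relative speeds. We also improve the constant 13 throughout the original range of [4] (Corollary 12).

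### 1.2 Many Samples

Shuffle the dataset uniformly and cut off $T$ consecutive blocks of size $n$. In round $t$, run a mechanism $M_t$ on block $t$. The mechanism may depend on the earlier outputs.

**Theorem 4** (Disjoint Samples). *Suppose (1) holds and each $M_t$ is $(\rho,\omega)$-tCDP for every value of the earlier outputs. Then the whole transcript is $((1+O(\eta))Ts^2\rho,\ \omega')$-tCDP, where*
$$\omega'=(1-109\eta)\cdot\begin{cases}\min\{\omega,\ L/\rho\}&\text{if }Tn<N,\\ \min\{\omega,\ L/3\rho\}&\text{if }Tn=N.\end{cases}$$

Two points are left open. We do not know whether the factor 3 is needed when $Tn=N$. Also, our lower bound on the $1/\omega$ error term of Theorem 2 is only of order $1/\omega^2$.

### 1.3 Relationship to Prior Work

The closest bound for general mechanisms is due to Wang, Balle and Kasiviswanathan [16]. For small $\rho$, its leading term is $4s^2\rho\alpha$. Their lower bound specializes to the benchmark above. Birrell et al. [3] remove the factor 4 at leading order for Gaussian noise. We remove it for all tCDP mechanisms, uniformly in the rate and the order.

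Tight bounds are known for Poisson sampling with add/remove neighbors [13, 18]. That problem involves two distributions, whereas replacing a record involves three.

We use the "advanced joint convexity" identity of Balle, Barthe and Gaboardi [1], and a standard integral formula for divergences [12]. Zhu, Dong and Wang [17] also derive Rényi bounds from subsampled privacy curves, given a dominating pair for the base mechanism. The new step here is to charge nearly all of the integral to a single pair of distributions, and to pay for the remainder at slightly higher orders.

Rényi bounds for shuffling are known for pure differentially private randomizers [7, 9]. Girgis et al. [9] ask what follows from local Rényi guarantees alone. Theorem 4 with $n=1$ answers this for tCDP in the regime (1). Takagi and Liew [14] study non-pure randomizers under regularity assumptions, and Chua et al. [5] give lower bounds for shuffled Gaussian queries.

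Section 4 borrows two ideas. The reduction of a shuffle to one random swap is due to Erlingsson et al. [6]. Treating a hidden round as a sequence of posterior sampling steps follows Feldman and Shenfeld [8], who use it for $(\varepsilon,\delta)$ bounds on random allocation.

## 2 DEFINITIONS AND BASIC PROPERTIES

Write $I_\alpha(P\|Q)=\int P^\alpha Q^{1-\alpha}=e^{(\alpha-1)\mathrm D_\alpha(P\|Q)}$. For $\alpha>1$, this is jointly convex and obeys data processing, and $\mathrm D_\alpha$ is nondecreasing in $\alpha$ [15].

**Definition 5.** *Two distributions are* close *if their order-$\beta$ divergences in both directions are at most $\rho\beta$, for all finite $\beta\in(1,\omega]$.*

By Fatou's lemma, including $\beta=\omega$ does not change Definition 1. By convexity, mixing close pairs with common weights gives a close pair. In particular, any two mixtures of a pairwise close family are close.

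Define
$$\psi(z)=\frac{e^z-1}{z}=\int_0^1e^{uz}\,du,\qquad c_\beta=c_\beta(\rho)=\rho\,\psi(\rho\beta(\beta-1))\quad(\beta\ge1).$$
Then $c_\beta$ increases with $\beta$, and $\psi(z+z')\le e^{z'}\psi(z)$ for $z'\ge0$. For $K\sim\mathrm{Bin}(k-2,s)$ we have $j(j-1)\mathbb P[J=j]=k(k-1)s^2\,\mathbb P[K=j-2]$. Hence
$$e^{k(k-1)g(\rho,s,k)}-1=k(k-1)s^2\,\mathbb E\,c_{K+2}(\rho). \tag{2}$$

Let $H_\gamma(P\|Q)=\int(P-\gamma Q)_+$.

**Lemma 6** (see [12]). *For mutually absolutely continuous $P,Q$ and $\beta>1$,*
$$\frac{I_\beta(P\|Q)-1}{\beta(\beta-1)}=\int_1^\infty\Big(\gamma^{\beta-2}H_\gamma(P\|Q)+\gamma^{-\beta-1}H_\gamma(Q\|P)\Big)d\gamma .$$
*If $P,Q$ are close, the integral is at most $c_\beta$ for all finite $\beta\in[1,\omega]$.*

*Proof.* Taylor's formula at $1$ gives
$$\frac{u^\beta-1-\beta(u-1)}{\beta(\beta-1)}=\int_1^\infty\Big(\gamma^{\beta-2}(u-\gamma)_++\gamma^{-\beta-1}(1-\gamma u)_+\Big)d\gamma .$$
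Put $u=P/Q$ and integrate against $Q$. The bound follows from closeness when $\beta>1$, and from Fatou's lemma when $\beta=1$. □

## 3 PRIVACY AMPLIFICATION BY SUBSAMPLING

Let $x,x'$ differ at index $i$. Let $P$ and $Q$ be the laws of $M_s(x)$ and $M_s(x')$ given that $i$ is sampled. Let $R$ be their common law given that it is not; if $s=1$, take $R=Q$. Replacing $i$ by a uniform unsampled index couples the two kinds of sample so that they differ in one entry. Thus $P,Q,R$ are pairwise close, and the two output laws are
$$P_s=sP+(1-s)R,\qquad Q_s=sQ+(1-s)R .$$
Theorem 2 therefore follows from a statement about three distributions.

**Theorem 7.** *For pairwise close $P,Q,R$ and any real $s\in(0,1]$, bounds (a) and (b) of Theorem 2 hold for the pair $P_s,Q_s$.*

Fix $\alpha>1$ with $k=\lceil\alpha\rceil\le\omega$. Let $K\sim\mathrm{Bin}(k-2,s)$ and $K'\sim\mathrm{Bin}(k-1,s)$. These can be coupled with $K'\le K+1$, so $\mathbb E c_{K'+1}\le\mathbb E c_{K+2}$. For $2\le\beta\le\omega$, set
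$$d_\beta=\inf\{c_{\beta-1+j}/j\ :\ j\in\mathbb R,\ 1\le j\le\omega-\beta+1\}\le c_\beta .$$
We need two lemmas.

**Lemma 8.** 
$$\frac{I_\alpha(P_s\|Q_s)-1}{\alpha(\alpha-1)s^2}\le\mathbb E\,c_{K+2}+(1-s)\,\mathbb E\,d_{K+2}+2d_2 .$$

*Proof.* For $\gamma\ge1$, put $m=1-s+s\gamma$. As in [1],
$$P_s-mQ_s=s\Big[\frac m\gamma(P-\gamma Q)+(1-s)\Big(1-\frac1\gamma\Big)(P-\gamma R)\Big].$$
Take positive parts, and do the same with $P$ and $Q$ exchanged. Apply Lemma 6 to $P_s,Q_s$ with integration variable $m$, so that $dm=s\,d\gamma$. The left side of the lemma is then at most the integral over $\gamma\ge1$ of
$$\frac{m^{\alpha-1}}\gamma H_\gamma(P\|Q)+\frac{m^{-\alpha}}\gamma H_\gamma(Q\|P)+(1-s)\Big(1-\frac1\gamma\Big)\Big[m^{\alpha-2}H_\gamma(P\|R)+m^{-\alpha-1}H_\gamma(Q\|R)\Big].$$

We have $m\ge\gamma^s\ge1$ and $k-1<\alpha\le k$. Hence
$$m^{\alpha-1}/\gamma\le\mathbb E\gamma^{K'-1},\qquad m^{\alpha-2}\le\mathbb E\gamma^K,\qquad m^{-\alpha-1}\le1,$$
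and, using Jensen's inequality,
$$m^{-\alpha}/\gamma\le\gamma^{-s(k-1)-1}\le\gamma^{-s(k-1)-2}+(1-1/\gamma)\le\mathbb E\gamma^{-K'-2}+(1-1/\gamma).$$
The weights $\gamma^{K'-1}$ and $\gamma^{-K'-2}$ are exactly those of Lemma 6 for the pair $P,Q$ at order $K'+1$. Together they contribute at most $\mathbb Ec_{K'+1}\le\mathbb Ec_{K+2}$.

The three remaining terms each carry a factor $1-1/\gamma$. For $j\ge1$, weighted AM–GM gives $\gamma^{j-1}/j+(1-1/j)/\gamma\ge1$, so $1-1/\gamma\le\gamma^{j-1}/j$. By Lemma 6, every close pair therefore satisfies
$$\int_1^\infty\gamma^{\beta-2}(1-1/\gamma)H_\gamma\,d\gamma\le d_\beta .$$
Apply this with $\beta=K+2$ to $(P,R)$, and with $\beta=2$ to $(Q,P)$ and $(Q,R)$. □

**Lemma 9.** *With $u_\beta=2\rho(\beta-1)+\sqrt\rho$,*
$$d_\beta\le e\,u_\beta c_\beta+\frac{e\,c_{\beta-1}}{\omega-\beta+1}.$$

*Proof.* If $u_\beta\ge1$, use $d_\beta\le c_\beta$. Otherwise take $j=\min\{1/u_\beta,\ \omega-\beta+1\}\ge1$. Then $\rho j\le\sqrt\rho$, so
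$$c_{\beta-1+j}\le e^{\rho j(2\beta-3+j)}c_{\beta-1}\le e^{ju_\beta}c_{\beta-1}\le e\,c_{\beta-1}.$$
Finally, $1/j\le u_\beta+1/(\omega-\beta+1)$. □

*Proof of Theorem 7.* For $0\le i\le k-2$ we have $\omega-1-i\ge(\omega-1)\frac{k-1-i}{k-1}$ and
$$(1-s)\frac{k-1}{k-1-i}\,\mathbb P[K=i]=\mathbb P[K'=i].$$
Consequently,
$$(1-s)\,\mathbb E\frac{c_{K+1}}{\omega-1-K}\le\frac{\mathbb Ec_{K'+1}}{\omega-1}\le\frac2\omega\,\mathbb Ec_{K+2}.$$
Both $u_\beta$ and $c_\beta$ increase with $\beta$. By Lemma 9, the right side of Lemma 8 is thus at most
$$\mathbb E\big[c_{K+2}\,(1+3e\,u_{K+2}+6e/\omega)\big].$$

We absorb the extra factor into $\rho$. For $z=\rho\beta(\beta-1)$, we have $u_\beta\le\sqrt\rho\,(1+2\sqrt z)\le2\sqrt\rho\,(1+z/2)$. Put $\delta=17\varepsilon\ge6e\varepsilon$ and $\rho_1=(1+\delta)\rho$. Then
$$1+3e\,u_\beta+\frac{6e}\omega\le1+\delta\Big(1+\frac z2\Big)\le1+\frac{\delta z}{1-e^{-z}}\le\frac{e^{(1+\delta)z}-1}{e^z-1}=\frac{c_\beta(\rho_1)}{c_\beta(\rho)} .$$
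By (2), we conclude that
$$I_\alpha(P_s\|Q_s)\le1+a(e^G-1),\qquad a=\frac{\alpha(\alpha-1)}{k(k-1)},\quad G=k(k-1)\,g(\rho_1,s,k).$$
When $\alpha=k$, this is (a).

For (b), note that $1-a\le2/k$ and $G\le\rho_1k^2$. So $(1-a)\sqrt G\le2\sqrt{\rho_1}\le3\varepsilon$. Since $1-e^{-z}\le\sqrt z$,
$$\log\big(1+a(e^G-1)\big)=\int_0^G\frac{a\,dz}{1-(1-a)(1-e^{-z})}\le\frac{aG}{1-3\varepsilon}.$$
Thus $\mathrm D_\alpha(P_s\|Q_s)\le\alpha\,g(\rho_1,s,k)/(1-3\varepsilon)$. Jensen's inequality gives $b\,g(\rho_1,s,k)\le g(b\rho_1,s,k)$ for $b\ge1$. Finally, $(1+17\varepsilon)/(1-3\varepsilon)\le1+25\varepsilon$ when $\varepsilon\le1/15$. □

### 3.1 A Closed Form

Let $\Lambda=\log\mathbb Ee^{\rho(K+1)(K+2)}$. Jensen's inequality inside the integral defining $\psi$ gives
$$\mathbb E\,c_{K+2}\le\rho\,\psi(\Lambda). \tag{3}$$

**Lemma 10.** *If $\rho$ and $\theta=se^{\rho k}$ are below a small absolute constant, then $g(\rho,s,k)\le(1+O(\rho+\theta))s^2\rho$.*

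*Proof.* Put $v=\rho s^2k(k-1)$, $\phi(i)=\rho i(i+3)$ and $t=1/(2\rho)$. Then $\Lambda=2\rho+\log\mathbb Ee^{\phi(K)}$. Note that $\rho ks\le\theta$. We split the expectation at $t$.

Let $\pi(i)\propto\mathbb P[K=i]e^{\phi(i)}$ on the integers $0\le i\le t$, with first two moments $m_1,m_2$. Put $\lambda=kse^{4\rho}/(1-s)$, so that $\rho\lambda=O(\theta)$. Since $e^{2\rho i}\le1+4\rho i$ for $i\le t$,
$$(i+1)\pi(i+1)\le\lambda(1+4\rho i)\pi(i).$$
Summing with weights $1$ and $i$ gives $m_1\le\lambda(1+4\rho m_1)$ and $m_2-m_1\le\lambda(m_1+4\rho m_2)$. Jensen's inequality for $\mathbb E_\pi e^{-\phi}$ now yields
$$\log\mathbb E[e^{\phi(K)};K\le t]\le\rho(m_2+3m_1)\le\frac{\rho\lambda^2+4\rho\lambda}{(1-4\rho\lambda)^2}.$$
As $\rho k^2s^2=v+\rho ks^2$, this is at most $(1+O(\rho+\theta))v+O(\theta)$.

For $t<i\le k$,
$$\mathbb P[K=i]\,e^{\phi(i)}\le\big(eks\,e^{\rho(i+3)}/i\big)^i .$$
The base is convex in $i$, and it is $O(\theta)$ at both $i=t$ and $i=k$. These terms therefore sum to $O(\theta)$.

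Hence $\Lambda\le(1+\delta)v+\delta$ for some $\delta=O(\rho+\theta)$. By (2) and (3),
$$e^{k(k-1)g}-1\le v\psi(\Lambda)\le e^\delta v\,\psi(e^\delta v)=\exp(e^\delta v)-1.\qquad\square$$

**Corollary 11.** *Let $P,Q,R$ be pairwise close, and let the real rate $s$ satisfy (1). Then $\mathrm D_\alpha(P_s\|Q_s)\le(1+O(\eta))s^2\rho\alpha$ for $1<\alpha\le(1-27\eta)\min\{\omega,L/\rho\}$.*

*Proof.* The minimum is at least $1/\eta$, so $k=\lceil\alpha\rceil\le(1-26\eta)\min\{\omega,L/\rho\}$. For $\tilde\rho=(1+25\eta)\rho$, this gives $se^{\tilde\rho k}\le s^\eta\le\eta$. Apply Theorem 7(b), and then Lemma 10 at $\tilde\rho$. □

This proves Theorem 3.

### 3.2 The Original Parameter Range

**Corollary 12.** *If $\rho,s\le0.1$ and $M$ is $(\rho,\omega)$-tCDP with $\omega\ge L/2\rho$, then $M_s$ is $(8s^2\rho,\ L/4\rho)$-tCDP.*

*Proof.* Let $\alpha<L/4\rho$, so that $k\le\omega$. The Kearns–Saul inequality [2, 11] states that a Bernoulli$(s)$ variable $\xi$ satisfies
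$$\log\mathbb Ee^{t(\xi-s)}\le\frac{(1-2s)\,t^2}{4\log((1-s)/s)}\qquad(t\in\mathbb R).$$
For $s\le0.1$, this is at most $t^2/4L$. Put $\zeta=\rho(k-2)/L\le1/4$ and $v=\rho s^2\alpha(\alpha-1)$. Writing $e^{\rho b^2}=\mathbb Ee^{\sqrt{2\rho}\,bZ}$ for a standard normal $Z$, we obtain
$$\Lambda\le\log\mathbb Ee^{\rho(K+3/2)^2}\le\frac12\log\frac1{1-\zeta}+\frac{\rho\,((k-2)s+3/2)^2}{1-\zeta}\le\frac43v+\log2 .$$
The last step uses $\rho(k-2)s\le sL/4<0.058$. Lemma 8, the bound $d_\beta\le c_\beta$ and (3) give
$$I_\alpha(P_s\|Q_s)-1\le4v\psi(\Lambda)\le8v\psi(4v/3)\le e^{8v}-1.\qquad\square$$

## 4 DISJOINT SAMPLES

Assume (1). Let $w$ be either $s$ or $s^{1/3}$, and put $\Omega=\min\{\omega,\log(1/w)/\rho\}$. Since $s\le\eta^{1/\eta}$, a small enough $\eta_0$ ensures
$$\Omega\ge1/\eta,\qquad\rho\Omega\le L,\qquad288L^2w\le\eta^3. \tag{4}$$
Fix $1<\alpha\le(1-109\eta)\Omega$. Every rate $\sigma\le2w$ satisfies $\sigma^{4\eta}\le\eta$ and $\log(1/\sigma)\ge(1-\eta)\log(1/w)$. So Corollary 11, with $4\eta$ in place of $\eta$, applies at rate $\sigma$ and order $\alpha$.

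We first study a process in which at most one hidden round is altered. For each round $t$ and each history, let $P_t,Q_t,R_t$ be pairwise close. Let $\nu$ be the transcript law with kernels $R_t$. Let $X_t=P_t/R_t$ and $Y_t=Q_t/R_t$, evaluated at the output of round $t$.

Fix $A_0,B_0\ge1$ and weights $w_t\in[0,w]$ with $\sum w_t\le1$. Define
$$A_t=A_0+\sum_{u\le t}w_u(X_u-1),\qquad B_t=B_0+\sum_{u\le t}w_u(Y_u-1),\qquad W=\sum_tw_t^2\le w .$$
The processes $A_t,B_t$ are positive $\nu$-martingales. They define probability measures $p=(A_T/A_0)\nu$ and $q=(B_T/B_0)\nu$.

**Lemma 13** (Hidden Round). *We have $\mathrm D_\alpha(p\|q)\le\kappa\alpha(W+s^3)$, where $\kappa=(1+O(\eta))\rho$.*

*Proof.* **A crude bound.** Condition on the first $t$ outputs, and put $F=\min\{A_t,B_t\}\ge\sum_{u>t}w_u$. Both conditional laws can be generated as follows: alter round $u>t$ with probability $w_u/F$, and alter no round with the remaining probability.

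Under $p$, the altered kernel mixes $P_u$, with weight $F/A_t$, and $R_u$. Under $q$, it mixes $Q_u$, with weight $F/B_t$, and $R_u$. These two kernels are close. By convexity, the conditional laws satisfy
$$I_\beta\le e^{\rho\beta(\beta-1)}\qquad(1<\beta\le\Omega). \tag{5}$$
This step does not use $w_t\le w$.

**Before stopping.** Let $\Phi_t=(A_t/A_0)^\alpha(B_t/B_0)^{1-\alpha}$. Let $\tau$ be the first $t$ with $\min\{A_t,B_t\}<1-\eta$, or $T$ if there is none.

For $t\le\tau$, the ratio $A_t/A_{t-1}$ is the density, relative to $R_t$, of $\sigma_t\tilde P+(1-\sigma_t)R_t$. Here $\sigma_t=w_t/(1-\eta)$, and $\tilde P$ mixes $P_t$, with weight $(1-\eta)/A_{t-1}$, and $R_t$. The analogous statement holds for $B_t/B_{t-1}$ with the same $\sigma_t$. Applying Corollary 11 conditionally in each round gives
$$\mathbb E_\nu\Phi_\tau\le e^{\kappa\alpha(\alpha-1)W}.$$

**Stopping is rare.** For $0\le z\le\omega-1$, conditionally on the past,
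$$\mathbb E_{R_t}e^{z(1-X_t)}\le e^{3\rho z^2}.$$
For $z\le1$, this follows from $e^b\le1+b+b^2$ for $b\le1$, together with $\mathrm{Var}\,X_t\le e^{2\rho}-1$. For $z\ge1$, it follows from $e^{1-X_t}\le1/X_t$ and closeness at order $z+1$. The same bound holds for $Y_t$.

The law $q$ is a mixture of processes that deviate from $\nu$ in at most one fixed round. That round lowers $A_t$ or $B_t$ by at most $w\le\eta/2$. To have $\tau<T$, the other rounds must therefore lower one of them by more than $\eta/2$.

Take $z=\eta\Omega/(12L)$ and $\lambda=z/w$, so that $3\rho z\le\eta/4$. The maximal inequality for nonnegative supermartingales, followed by (4), gives
$$q(\tau<T)\le2e^{-\lambda\eta/2+3\rho\lambda^2W}\le2e^{-\eta^2\Omega/(48Lw)}\le2e^{-6\Omega L/\eta}.$$

**After stopping.** Apply Hölder's inequality under $q$. Then use data processing and (5), with $t=0$ and $\beta=\alpha/(1-\eta)$. This gives
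$$\mathbb E_\nu[\Phi_\tau;\tau<T]\le e^{\rho\Omega^2}q(\tau<T)^\eta\le2e^{-5\Omega L}.$$
Now use (5) at time $\tau$, and $e^{\rho\alpha(\alpha-1)}-1\le\rho\alpha(\alpha-1)e^{\Omega L}$:
$$I_\alpha(p\|q)\le\mathbb E_\nu\Phi_\tau+\big(e^{\rho\alpha(\alpha-1)}-1\big)\mathbb E_\nu[\Phi_\tau;\tau<T]\le e^{\kappa\alpha(\alpha-1)W}+\rho\alpha(\alpha-1)s^3 .$$
The lemma follows, since $e^a+b\le e^{a+b}$ for $a,b\ge0$. □

To prove Theorem 4, generate the shuffle as in [6]. Put the differing record in a fixed position and arrange the other records uniformly. Then swap the fixed position with a uniform position in $[N]$. By convexity, we may condition on the arrangement before the swap.

### 4.1 A Partial Pass

Suppose $Tn<N$, and let the fixed position be $N$, which is never read. Let $R_t$ be the law of $M_t$ on block $t$ before the swap. Let $P_t$ and $Q_t$ be its laws when a uniform position of that block is overwritten by the differing record of $x$ and of $x'$, respectively.

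These kernels are pairwise close. The two transcript laws are $p$ and $q$ with $A_0=B_0=1$ and $w_t=w=s$. Since $W=Ts^2$ and $s^3\le\eta W$, Lemma 13 proves the first case of Theorem 4.

### 4.2 A Full Pass

Suppose $T=1/s$. Take $w=s^{1/3}$, and let the fixed position be $1$. We may assume that $M_1$ randomly permutes its input, since this changes neither its guarantee nor the transcript law.

Let $a(z)$ be the law of $M_1$ on the record $z$ together with the other $n-1$ records of block 1. These laws are pairwise close. Let $a_1,a_1'$ correspond to the two values of the differing record. For $t\ge2$, let $a_t$ be the average of $a(z)$ over the records $z$ of block $t$. Put
$$r=\frac1{T-1}\sum_{t\ge2}a_t,\qquad b_t=\frac{a_t}r .$$
The first output has law $\mu=sa_1+(1-s)r$ under $x$, and $\mu'=sa_1'+(1-s)r$ under $x'$.

Condition on the first output $y$. Define $P_t,Q_t,R_t$ for $t\ge2$ as in Section 4.1, except that record $z$ is overwritten with probability proportional to $a(z)(y)$. By Bayes' rule, the remaining transcript has law $p$ or $q$, with
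$$w_t=\frac{b_t(y)}{T-1},\qquad A_0=\frac{\mu(y)}{(1-s)r(y)}\ge1,\qquad B_0=\frac{\mu'(y)}{(1-s)r(y)}\ge1 .$$
These weights sum to 1.

Let $E$ be the event that some $w_t$ exceeds $w$, and put $h=\kappa\alpha(\alpha-1)$. Use Lemma 13 off $E$ and (5) on $E$. The value of $I_\alpha$ for the whole transcript is then at most
$$\int\mu^\alpha\mu'^{1-\alpha}e^{h(\min\{W,w\}+s^3)}+\big(e^{\rho\alpha(\alpha-1)}-1\big)\int_E\mu^\alpha\mu'^{1-\alpha}. \tag{6}$$

**The first term.** Put $\lambda=h/\eta\le\Omega L/\eta$ and $j=2+2\lambda w$. By (4), $j+1\le3+\eta\Omega/L$. Hence $j+1\le\omega$ and $\rho(j+1)=O(\eta)$.

Hölder's inequality under $r$ gives $\mathbb E_\mu b_t^j=\mathbb E_r[(\mu/r)b_t^j]\le e^{\rho j(j+1)}$. By Minkowski's inequality,
$$(\mathbb E_\mu W^{j/2})^{2/j}\le\frac{e^{2\rho(j+1)}}{T-1}=(1+O(\eta))s .$$
The function $u\mapsto\exp(\lambda\min\{u^{2/j},w\})$ is concave. Indeed, it increases with nonpositive second derivative while $2\lambda u^{2/j}\le j-2$, and it is constant afterwards. Jensen's inequality at $u=W^{j/2}$ therefore gives
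$$\mathbb E_\mu e^{\lambda\min\{W,w\}}\le e^{(1+O(\eta))\lambda s}.$$

Let $\alpha'=1+(\alpha-1)/(1-\eta)$. Corollary 11 gives $\mathrm D_{\alpha'}(\mu\|\mu')=O(s^2\rho\alpha)$. By Hölder's inequality under $\mu$, the first term of (6) is at most
$$e^{(\alpha-1)\mathrm D_{\alpha'}(\mu\|\mu')}\,e^{hs^3}\big(\mathbb E_\mu e^{\lambda\min\{W,w\}}\big)^\eta\le e^{(1+O(\eta))s\rho\alpha(\alpha-1)} .$$

**The second term.** Let $\ell=(1-12\eta)\Omega\ge\alpha$. We have $\mu'\ge r/2$ and $\mu\le2r\max\{1,sb_1\}$. On $E$, some $b_t$ with $t\ge2$ exceeds $s^{-2/3}/2$. Since $\mathbb E_rb_t^\ell\le e^{\rho\ell^2}$ for every $t$, Markov's inequality gives
$$\int_E\mu^\alpha\mu'^{1-\alpha}\le4^\ell\big(r(E)+\mathbb E_r(sb_1)^\ell\big)\le T\big(8s^{2/3}e^{\rho\ell}\big)^\ell .$$
The second term is thus at most $\rho\alpha(\alpha-1)\,T\,(8s^{2/3}e^{2\rho\ell})^\ell$. Because $\rho\Omega\le L/3$, the base is at most $8s^{8\eta}\le s^{7\eta}$. Also $7\eta\ell\ge4$ by (4). So this term is at most $\rho\alpha(\alpha-1)s^3$.

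Adding the two terms shows that the divergence is at most $(1+O(\eta))s\rho\alpha$. Since $Ts^2=s$, this completes the proof of Theorem 4. □

## 5 LOWER BOUNDS

We first show that the leading constant is optimal, as are both terms of $\min\{\omega,L/\rho\}$. The second inequality below follows the argument of [4, Section 3.1].

**Proposition 14.** *Let every round release a count with noise $\mathcal N(0,1/2\rho)$. If the transcript is $(\rho',\omega')$-tCDP, then $\rho'\ge Ts^2\rho$ and $\rho'\ge\rho-L/(\omega'-1)$.*

In particular, $\rho'=o(\rho)$ forces $\omega'\le1+(1+o(1))L/\rho$.

*Proof.* Let $p$ be the transcript law on a dataset with a single one, and $q$ the law on the zero dataset. For $f=2\rho s\sum_ty_t$,
$$\rho'\ge\mathrm D_1(p\|q)\ge\mathbb E_pf-\log\mathbb E_qe^f=Ts^2\rho .$$
The first marginal of $p$ dominates $s\,\mathcal N(1,1/2\rho)$. Hence $\mathrm D_\alpha(p\|q)\ge\rho\alpha-\alpha L/(\alpha-1)$. Divide by $\alpha$ and let $\alpha\to\omega'$. □

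**Proposition 15.** *For all $\rho>0$ and $1<\omega<\infty$, there is a $(\rho,\omega)$-tCDP mechanism whose subsampled version has infinite divergence at every order above $\omega$.*

*Proof.* Let $Q$ be uniform on $(0,1)$, and let $P_0$ have density proportional to $u^{-1/\omega}/\log(e/u)$. Then $I_\alpha(P_0\|Q)$ is finite exactly when $\alpha\le\omega$. For small $\delta$, the mixture $P=(1-\delta)Q+\delta P_0$ has order-$\omega$ divergence at most $\rho$ from $Q$ in both directions. So $P$ and $Q$ are close.

Let the mechanism sample from $P$ if its input contains a one, and from $Q$ otherwise. On the datasets of Proposition 14, the subsampled laws are $(1-s\delta)Q+s\delta P_0$ and $Q$. □

Finally, the Gaussian is not exactly the worst case, so Theorem 2 needs an error term.

**Proposition 16.** *Suppose Theorem 2(a) holds for all $M$ and $s$ with $\tilde\rho=\tilde\rho(\rho,\omega)$ in place of $(1+17\varepsilon)\rho$. Then, as $\rho\to0$:*

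- *$\tilde\rho/\rho\ge1+(\sqrt{3/2}-o(1))\sqrt\rho$, even for $\omega=\infty$;*
- *$\tilde\rho/\rho\ge e^{3/(4\omega^2)}-o(1)$ for each fixed finite $\omega\ge2$.*

*Proof.* Take $n=1$ and $\mathcal X=[6]$, and put $Z=e^t+5$. With probability $\delta$, run randomized response: report the input with probability $e^t/Z$, and each other symbol with probability $1/Z$. Otherwise output $\bot$.

On the datasets $(1,3,\dots,3)$ and $(2,3,\dots,3)$, we have $\mathrm D_2/s^2\to2\delta(e^t-1)^2/Z$ as $s\to0$. Since $2g(\tilde\rho,s,2)\le s^2(e^{2\tilde\rho}-1)$,
$$e^{2\tilde\rho}-1\ge2\delta(e^t-1)^2/Z. \tag{7}$$

For $\delta=1$, Harrison and Manurangsi [10, Theorem 17] show that this mechanism is $(\rho,\infty)$-tCDP with $\rho=t(e^t-1)/Z$. The right side of (7) is then at least $2\rho(1+t/2)$, and $t\sim\sqrt{6\rho}$. This gives the first bound.

For general $\delta$, any two distinct inputs and $1<\beta\le\omega$,
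$$I_\beta-1=\frac\delta Z(e^{\beta t}-1)(1-e^{-(\beta-1)t})\le\beta(\beta-1)\cdot\frac{\delta t^2}Z\,e^{t/2+\omega^2t^2/12},$$
using $\sinh(b)/b\le e^{b^2/6}$. So the mechanism is $(\rho,\omega)$-tCDP with $\rho=\delta t^2e^{t/2+\omega^2t^2/12}/Z$.

Take $t=3/\omega^2$. Since $(e^t-1)^2\ge t^2e^t$, the right side of (7) is at least $2\rho\,e^{3/(4\omega^2)}$. Letting $\delta\to0$ gives the second bound. □
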